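\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oS}{\overline{S}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\Null}{\operatorname{Null}}

\title{Sparse Linear Regression: Restricted Null Space Properties,\\ the Lasso, and the Number of Observations That Separate Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi, Yang and Pan (2024) showed that their algorithm iSCRA-TL1 finds the oracle estimator of an $r$-sparse vector in $\R^n$ under a sequential restricted null space hypothesis, which can hold when the Lasso fails. We determine how many observations this weaker hypothesis can be worth. If it holds with constant $\gamma<1$, then $O(\min\{r,(1-\gamma)^{-2}\}\log n)$ further Gaussian observations yield the ordinary robust null space property with high probability, and hence an accurate Lasso estimator.

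Our main result is a matching example. Let $r\ge100$, let $n\ge r^{32}$ be large, and let $\gamma$ exceed a constant depending only on the threshold parameter of the algorithm. We construct a design with equal column norms and at most $\sqrt n$ rows, and a sparse sign vector, that satisfy all hypotheses of Bi, Yang and Pan at small noise levels. After $\Omega(\min\{r,(1-\gamma)^{-2}\}\log n)$ Gaussian observations are added, with high probability the Lasso still errs by at least one in some coordinate, for every regularization parameter. When $r\ge(1-\gamma)^{-2}\log n$, tailoring the new rows to the design, without knowing the vector, saves at most a factor $O(\log\frac1{1-\gamma})$.
\end{abstract}

\section{Introduction}\label{sec1}

Consider the recovery of a vector $\ox\in\R^n$ with exactly $r$ nonzero entries, $2\le r<n$, from
\begin{equation}\label{model}
 b=A\ox+e,
\end{equation}
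where the design $A\in\R^{m\times n}$ is known and the noise $e$ is not. The benchmark is the oracle estimator, that is, the least squares fit on the support of $\ox$. The standard tractable method is the Lasso \citep{Tib96},
\begin{equation}\label{lasso}
 \min_{x\in\R^n}\ \frac1{2m}\|Ax-b\|^2+\lambda\|x\|_1.
\end{equation}
For suitable $\lambda$, its $\ell_1$ error is $O(r\lambda)$ under a restricted eigenvalue condition \citep{BRT09}, and also under the robust null space property (NSP) of \citet{FR13}.

Sequential convex relaxation refines the Lasso by solving further weighted problems. The analyses of \citet{Zha10} and \citet{FXZ14} start from an accurate initial estimator, so they do not address designs on which the Lasso fails. For such designs, \citet{WY10} proposed to remove the penalty from the detected indices, and studied the resulting programs through a truncated NSP. \citet{KXAH10} showed that a second weighted program raises the recovery threshold for Gaussian designs and certain random signals.

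More recently, \citet{BYP24} analyzed an algorithm of this kind, called iSCRA-TL1. After each solve, it releases from the penalty all penalized entries whose modulus is at least $\varrho$ times the largest one. They proved that it reaches the oracle estimator within $r+1$ subproblems under a robust sequential restricted NSP (rSRNSP), a notion they take from earlier work of Bi and coauthors. A $4\times5$ matrix shows that this condition is strictly weaker than the robust NSP. They leave open which matrices satisfy it, apart from those that already have the robust NSP.

Strictness alone does not tell us whether the new condition covers much smaller samples. To our knowledge, the gap has not been quantified in either direction. We measure it by the following question: \emph{on an instance covered by the theory of iSCRA-TL1, how many more observations can the Lasso need?} The closest studies we know concern other gaps or other modifications of the design. \citet{CCW16} separate the NSP from the restricted isometry property, and \citet{AHT25} obtain the robust NSP by randomly perturbing the entries of a given matrix.

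\subsection{Main contributions}

Let $\gamma\in(0,1)$ be the constant in the rSRNSP, and write $\varepsilon:=1-\gamma$. The lower bounds below assume that $r\ge100$, that $n\ge r^{32}$ is large and that $\varepsilon\le\varrho/15000$. Their constants depend on $\varrho$.

\begin{itemize}
\item For additional standard Gaussian observations, the worst-case answer is
\[
 \Theta\big(\min\{r,\varepsilon^{-2}\}\log n\big)
\]
(Theorems \ref{thm-up} and \ref{thm-low}). For fixed $\gamma$, the hypothesis is thus worth only $O(\log n)$ observations, however large $r$ is. When $\varepsilon$ is of order $r^{-1/2}$ or smaller, the Lasso may need order $r\log n$ new observations, as many as it needs with no initial data. The example satisfies every hypothesis of \citet{BYP24} at small noise levels, including the thresholds that depend on $\ox$.

\item Suppose that the new rows may be chosen with full knowledge of $A$, but not of $\ox$. We bound the answer from both sides using the approximate rank of the identity matrix. It is $O(\varepsilon^{-2}\log n)$ and $\Omega(\min\{r,\varepsilon^{-2}\log n/\log(1/\varepsilon)\})$.

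\item We answer the question about admissible matrices for Gaussian designs whose covariance and inverse covariance have bounded diagonals. If $m$ is proportional to $n$, then with high probability the hypothesis at sparsity $r$, with any $\gamma<1$, implies the NSP of order $r-O(\sqrt{n\log n})$ (Corollary \ref{cor-gauss}). For an arbitrary design and $r\ge8$, it forces $m=\Omega(r\log(n/2r))$ (Corollary \ref{cor-rows}).
\end{itemize}

The upper bounds limit what this hypothesis can certify. They do not say that iSCRA-TL1 fails when the hypothesis does.

\subsection{Notation}

We put $[k]:=\{1,\dots,k\}$ and $\oS:=\operatorname{supp}(\ox)$. The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, $E$ for an identity matrix, and $|x|^\downarrow_k$ for the $k$th largest modulus of an entry of $x$. Subscripts select entries of vectors and columns of matrices. A probability vector has nonnegative entries with sum one. Logarithms are natural. For $B\in\R^{q\times n}$, the matrix $\wA=(A;B)$ is obtained by appending the rows of $B$ to $A$. The approximate rank of the identity is
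\[
 R(n,\nu):=\min\big\{\operatorname{rank}G\ :\ G\in\R^{n\times n},\ G_{ii}=1,\ |G_{ij}|\le\nu\ \text{for } i\ne j\big\}.
\]

\subsection{Outline of this paper}

Section \ref{sec2} recalls the hypothesis under study. Section \ref{sec3} gives the upper bounds, Section \ref{sec4} gives the example, and Section \ref{sec5} concludes. Auxiliary lemmas and the longer proofs are in the appendices.

\section{Robust restricted null space properties}\label{sec2}

The matrix $A$ has the \emph{NSP of order $r$} if $\|d_S\|_1<\|d_{S^c}\|_1$ for all nonzero $d\in\Null(A)$ and all $|S|=r$. It has the \emph{robust NSP of order $r$} with constants $\gamma\in(0,1)$ and $\tau>0$ if
\[
 \|d_S\|_1\le\gamma\|d_{S^c}\|_1+\tau\sqrt{r/m}\,\|Ad\|\qquad\text{for all } d\in\R^n,\ |S|=r.
\]
For $M>0$, let $f_M(u):=\min\{|u|,2M-|u|\}$. Note that $f_M(u)\le\min\{|u|,M\}$.

\begin{definition}[\citealp{BYP24}, Section 3]\label{def-srnsp}
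Let $\alpha=(\alpha_0,\dots,\alpha_{r-1})\neq0$ be nonnegative and nonincreasing. Then $A$ has the $(r,\alpha)$-rSRNSP$(M,\gamma,\tau)$ if
\begin{equation}\label{srnsp}
 \sum_{i\in I}f_M(d_i)\le\gamma\|d_{S^c}\|_1+\tau\sqrt{r/m}\,\|Ad\|
\end{equation}
whenever $\emptyset\ne I\subset S$, $|S|=r$ and $\|d_{S^c}\|_\infty\ge\alpha_{r-|I|}$.
\end{definition}

In the analysis of iSCRA-TL1, the instance determines $\alpha$ and $M$. Let $\sigma_A(l)$ be the minimum of $\|Ax\|/\sqrt m$ over $l$-sparse unit vectors, and set
\[
 M:=\|\ox\|_\infty+\frac{\sqrt r\,\|A^\top e\|_\infty}{m\,\sigma_A(r)},\qquad
 \mathcal F:=\big\{x:\ \|Ax-b\|^2\le\|e\|^2+2m\lambda\|\ox\|_1\big\}.
\]
The set $\mathcal F$ contains $\ox$ and every solution of \eqref{lasso}. Let $\beta_0$ be the least $\ell_\infty$-norm of a solution of \eqref{lasso}, and let $\beta_k:=\min_{x\in\mathcal F}|x|^\downarrow_{k+1}$ for $k\in[r-1]$.

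\begin{definition}\label{def-cert}
Let $\varrho\in(0,1]$ and $\gamma\in(0,1)$. The instance $(A,\ox,e,\lambda)$ is \emph{$(\varrho,\gamma)$-certified}, with constant $\tau>0$, if
\begin{itemize}
\item[(C1)] $\sigma_A(2r-1)>0$;
\item[(C2)] $\lambda\ge\frac{2}{m(1-\gamma)}\|A_{\oS^c}^\top(E-\Pi)e\|_\infty$, where $\Pi$ is the orthogonal projector onto the range of $A_{\oS}$;
\item[(C3)] $\beta_{r-1}>\frac{5r\lambda\tau^2}{3\varrho(1-\gamma)}$;
\item[(C4)] $A$ has the $(r,\varrho\beta)$-rSRNSP$(M,\gamma,\tau)$, where $\beta=(\beta_0,\dots,\beta_{r-1})$.
\end{itemize}
\end{definition}

\begin{remark}
These are the hypotheses of \citet[Section 4.2]{BYP24} for exactly solved subproblems. Under them, iSCRA-TL1 with threshold $\varrho$, box radius at least $M$ and zero stopping tolerance returns the oracle estimator after at most $r+1$ solves. For inexact solves, their $\beta_k$ are no larger and the right side of (C3) is larger. Their hypotheses in that case therefore imply (C1)--(C4), and our upper bounds apply to them too.
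\end{remark}

\section{Upper bounds on the number of additional observations}\label{sec3}

The side condition in Definition \ref{def-srnsp} asks for one large entry outside $S$. Since $S$ is arbitrary, the largest entry of $d$ can always play this role. Hence the rSRNSP gives the robust NSP up to a single coordinate.

\begin{proposition}\label{prop-key}
If $(A,\ox,e,\lambda)$ is $(\varrho,\gamma)$-certified with constant $\tau$, then
\begin{equation}\label{key}
 \|d_S\|_1\le\gamma\|d_{S^c}\|_1+2\|d\|_\infty+\tau\sqrt{r/m}\,\|Ad\|\qquad\text{for all } d\in\R^n,\ |S|=r.
\end{equation}
\end{proposition}
\begin{proof}
Since $\ox\in\mathcal F$, we have $\varrho\beta_1\le\|\ox\|_\infty\le M$. Inequality \eqref{key} is homogeneous, so after scaling and relabeling we may assume $M=|d_1|\ge\dots\ge|d_n|$. The worst set is then $S=[r]$. Apply \eqref{srnsp} to $\{2,\dots,r\}\subset\{2,\dots,r+1\}$. The side condition holds because $|d_1|\ge\varrho\beta_1$, and $f_M(d_i)=|d_i|$ for all $i$. Thus
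\[
 \sum_{i=2}^r|d_i|\le\gamma|d_1|+\gamma\sum_{i>r+1}|d_i|+\tau\sqrt{r/m}\,\|Ad\|.
\]
Adding $|d_1|$ to both sides gives \eqref{key}.
\end{proof}

Additional observations therefore only have to control $\|d\|_\infty$, and the cost of doing so does not depend on $r$.

\begin{theorem}\label{thm-up}
Let $(A,\ox,e,\lambda)$ be $(\varrho,\gamma)$-certified with constant $\tau$, and let $\varepsilon=1-\gamma$.
\begin{itemize}
\item[(i)] Let $B\in\R^{q\times n}$ have independent standard normal entries, with $q\ge2048\,\varepsilon^{-2}\log n$. With probability at least $1-5n^{-2}$, the matrix $\wA=(A;B)$ has the robust NSP of order $r$ with constants
\[
 \widetilde\gamma=1-\frac\varepsilon2,\qquad
 \widetilde\tau=\frac43\sqrt{(m+q)\Big(\frac{\tau^2}{m}+\frac{8}{rq}\Big)}.
\]
\item[(ii)] There is a matrix $B$ with $R(n,\varepsilon/8)=O(\varepsilon^{-2}\log n)$ rows, depending only on $n$ and $\gamma$, such that $\wA$ has the robust NSP of order $r$ with $\widetilde\gamma=1-\varepsilon/2$ and some $\widetilde\tau$.
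\item[(iii)] Whenever the conclusion of (i) or (ii) holds, every Lasso solution $x$ for the data $(\wA,\wA\ox+\widetilde e)$ with a positive parameter $\widetilde\lambda\ge\frac{8\|\wA^\top\widetilde e\|_\infty}{(m+q)\varepsilon}$ satisfies $\|x-\ox\|_1\le16r\widetilde\lambda\widetilde\tau^2/\varepsilon$.
\end{itemize}
\end{theorem}

\begin{remark}
\textbf{(a)} For an absolute constant $C$ and $q\ge Cr\log n$, a Gaussian $B$ has the robust NSP by itself with high probability \citep[Theorems 6.13 and 9.2]{FR13}, and then so does $\wA$. Together with (i), this gives the bound $O(\min\{r,\varepsilon^{-2}\}\log n)$.

\noindent\textbf{(b)} If also $m/(r\tau^2)\le q\le m$ in (i), then $\widetilde\tau\le6\tau$, so little robustness is lost. The $r$ largest entries of $x$ identify $\oS$ as soon as $|\ox|^\downarrow_r$ exceeds the bound in (iii). This requirement has the same form as the one imposed by (C3), because $\beta_{r-1}\le|\ox|^\downarrow_r$.
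\end{remark}

A random design controls $\|d\|_\infty$ with its own rows.

\begin{corollary}\label{cor-gauss}
Let the rows of $A$ be independent $N(0,\Sigma)$ vectors, with $\Sigma_{jj}\le1$ and $(\Sigma^{-1})_{jj}\le K^2$ for all $j$. Suppose that $\nu:=K\sqrt{32\log n/m}\le1/4$. With probability at least $1-5n^{-2}$, the following holds simultaneously for all $r,\varrho,\gamma$. If some instance with design $A$ and sparsity $r$ is $(\varrho,\gamma)$-certified, then
\begin{itemize}
\item[(i)] $A$ has the robust NSP of order $r$ with first constant $\frac{\gamma+2\nu}{1-2\nu}$, provided that $4\nu<1-\gamma$;
\item[(ii)] $A$ has the NSP of order $r-k$ for every integer $k$ with $4n\nu<k<r$.
\end{itemize}
\end{corollary}

The synthetic designs of \citet{BYP24} have $\Sigma_{ij}=\theta^{|i-j|}$, and are covered with $K^2=\frac{1+\theta^2}{1-\theta^2}$. If $K$ is bounded and $m/n$ has a positive limit, then $4n\nu=O(\sqrt{n\log n})$. So the hypothesis cannot hold at a limiting ratio $r/n$ above the threshold of the NSP, even if $\gamma\to1$ and the vector $\ox$ is chosen after seeing $A$. For arbitrary designs, the order of the sample size does not improve either.

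\begin{corollary}\label{cor-rows}
If an instance with $r\ge8$ is $(\varrho,\gamma)$-certified for some $\varrho$ and $\gamma$, then $m\ge\frac{s}{2\log13}\log\frac{n}{4s}$, where $s=\lfloor r/2\rfloor$.
\end{corollary}

\section{Lower bounds on the number of additional observations}\label{sec4}

Let $\ox\in\{0,\pm1\}^n$. We say that \emph{the Lasso fails on $(\wA,\ox)$} if, for every response vector and every positive regularization parameter, every Lasso solution $x$ with design $\wA$ has $x_j\ox_j\le0$ for some $j\in\oS$. In particular $\|x-\ox\|_\infty\ge1$, even for noiseless data and the best tuning.

\begin{theorem}\label{thm-low}
For each $\varrho\in(0,1]$ there is $n_0$ with the following property. Let $r\ge100$, $n\ge\max\{r^{32},n_0\}$ and $0<\varepsilon=1-\gamma\le\varrho/15000$, and put
\[
 T:=\min\Big\{\sqrt r,\ \frac{\varrho}{1500\,\varepsilon}\Big\}.
\]
There are a matrix $A\in\R^{m\times n}$, with $m\le\sqrt n$ and all columns of norm $\sqrt m$, a set $\mathcal X\subset\{0,\pm1\}^n$ of vectors with $r$ nonzero entries, and $\lambda_0>0$, such that the following hold.
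\begin{itemize}
\item[(i)] The instance $(A,\ox,e,\lambda)$ is $(\varrho,\gamma)$-certified for all $\ox\in\mathcal X$, $0<\lambda\le\lambda_0$ and $\|e\|\le\varepsilon\sqrt m\,\lambda/2$.
\item[(ii)] There is $\ox\in\mathcal X$ such that, if $B\in\R^{q\times n}$ has independent standard normal entries and $q\le T^2\log n/400$, then the Lasso fails on $((A;B),\ox)$ with probability at least $1-2n^{-1/5}$.
\item[(iii)] For every $B\in\R^{q\times n}$ with $q\le r/100$ and $q<R(\lceil n^{1/8}\rceil,2/T)$, there is $\ox\in\mathcal X$ such that the Lasso fails on $((A;B),\ox)$.
\end{itemize}
\end{theorem}

\begin{remark}
\textbf{(a)} For fixed $\varrho$, the number $T^2$ has order $\min\{r,\varepsilon^{-2}\}$. Thus (ii) matches the upper bound of Section \ref{sec3} in $n$, $r$ and $\gamma$ simultaneously.

\noindent\textbf{(b)} \citet[Theorem 1.1]{Alo09} proved that $R(N,\nu)\ge c\log N/(\nu^2\log(1/\nu))$ for $\frac1{2\sqrt N}\le\nu<\frac14$, with an absolute constant $c>0$. This applies in (iii) because $10\le T\le\sqrt r$. Hence designed rows must number at least
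\[
 c_\varrho\min\Big\{r,\ \frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\Big\}.
\]
For $r\ge\varepsilon^{-2}\log n$, Theorem \ref{thm-up}(ii) is therefore optimal up to a factor $O(\log(1/\varepsilon))$.

\noindent\textbf{(c)} We have not optimized the numerical constants, and we give no estimate of $\lambda_0$ or of the constant $\tau$ in (i). The failure statements concern the unweighted Lasso.
\end{remark}

\subsection{Construction of the design}\label{sec4.1}

From now on the parameters are as in Theorem \ref{thm-low}. Set
\[
 a:=\frac{\varrho}{300},\qquad \delta:=\frac{a}{5T},\qquad L:=\Big\lceil\frac{2r}5\Big\rceil,\qquad N:=\lceil n^{1/8}\rceil,\qquad H:=n^{1/16}.
\]
Since $5r/\delta\le25r^{3/2}/a\le25n^{3/64}/a$, for large $n_0$ we have
\begin{equation}\label{params}
 \varepsilon\le\delta\le1/6,\qquad H\delta\ge5r .
\end{equation}

\paragraph{A norm.} For $t\in\R$ and $p\in\R^L$, let
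\begin{equation}\label{Phi}
 \Phi(t,p):=(1-a)|t|+\sum_{j=1}^L\max\Big\{\frac{a|t|}{L},\frac{|p_j|}{4}\Big\}
 +\frac{4}{5L}\sum_{j,k=1}^L\max\{|p_j|,|p_k|\}.
\end{equation}
The last term is a pairwise maximum penalty of the kind introduced by \citet{BR08}. Since $\max\{|u|,|v|\}=\frac12|u+v|+\frac12|u-v|$, there are linear forms $\ell_1,\dots,\ell_D$, with $D=1+2L+2L^2\le r^2$, such that $\Phi=\sum_{k}|\ell_k|$.

\paragraph{Variables.} For each block $i\in[N]$, introduce \emph{core variables} $t_i$, $p_{ij}$ and $s_{ij}$ for $j\in[L]$, and \emph{tail variables} $z_{ik}$ for $k\in[D]$. Write $p_i=(p_{i1},\dots,p_{iL})$. In the space of all these variables, let $V$ be the subspace given by
\begin{equation}\label{V}
 s_{ij}=\frac{p_{ij}}{20},\qquad z_{ik}=(1+2\delta)\,\ell_k(t_i,p_i).
\end{equation}

\paragraph{Coordinates.} Partition $[n]$ into groups, one for each variable $v$, and write $d_v$ for the part of $d\in\R^n$ in the group of $v$. Each core group has two coordinates. The tail groups share the remaining coordinates as evenly as possible. There are at most $2n^{3/16}$ tail groups, so each has at least $n^{3/4}$ coordinates.

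Each group receives a matrix $P_v$ with one unit column per coordinate. For a core variable, $P_v=(1,-1)$. For a tail variable, $P_v$ has $\lceil8H^2\log n\rceil$ rows and is supplied by Lemma \ref{lem-P} in Appendix \ref{appC}. It satisfies:
\begin{itemize}
\item[(P1)] $\|y\|_\infty\le\|y\|_1/H$ for all $y\in\Null(P_v)$;
\item[(P2)] $\Null(P_v)$ contains a probability vector.
\end{itemize}
A tail with prescribed sum inside the kernel of a good matrix is also used by \citet{CCW16}.

\paragraph{The matrix.} Let $u_v$ be one half of the column indexed by $v$ of the orthogonal projector onto $V^\perp$, so that $\|u_v\|\le1/2$. Define $A$ by
\[
 Ad:=\sqrt m\,\Big(\sum_v(\mathbf 1^\top d_v)\,u_v\ ;\ \big(\sqrt{1-\|u_v\|^2}\,P_vd_v\big)_v\Big),
\]
where $m$ is the length of the stacked vector. All columns have norm $\sqrt m$, and $m=O(n^{5/16}\log n)$, which is at most $\sqrt n$ for large $n$. Moreover,
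\begin{equation}\label{null}
 Ad=0\quad\Longleftrightarrow\quad P_vd_v=0\ \text{for all } v,\ \text{ and }\ (\mathbf 1^\top d_v)_v\in V.
\end{equation}
For a null vector $d$, we denote its group sums by $t_i,p_{ij},s_{ij},z_{ik}$. Both coordinates of a core group equal half of the group sum.

\paragraph{The vectors.} Let $\mathcal X$ consist of the vectors in $\{0,\pm1\}^n$ with $r$ nonzero entries that, for some block $i$, are nonzero on all $2L$ coordinates of $p_{i1},\dots,p_{iL}$ and vanish on all coordinates of $s_{i1},\dots,s_{iL}$.

\medskip
The construction works as follows. Because $\Phi(t,0)=|t|$, a null vector with $p=0$ can put almost half of its mass on the variables $t_i$, with a deficit of only $2\delta\|t\|_1$. If some $t_i$ equals one, the middle term of \eqref{Phi} hides part of the cost of a small flat vector $p_i$. This yields a gain of order $a$, which pays for the deficit as long as $\|t\|_1\le T$. That much mass is enough to cancel the new rows. In \eqref{srnsp}, on the other hand, the truncation $f_M$ caps the gain at $10a$. The variables $s_{ij}$ keep the relevant thresholds $\varrho\beta_k$ large enough to absorb this cap.

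\subsection{Certificates and descent directions}

The next two propositions make the two halves of this description precise.

\begin{proposition}\label{prop-cert}
There is $\tau>0$ such that, for all $M\in(0,2]$, $d\in\R^n$ and $I\subset S$ with $|S|=r$,
\begin{equation}\label{cert}
 \sum_{j\in I}f_M(d_j)\le\gamma\big(\|d_{S^c}\|_1-\|d_{S^c}\|_\infty\big)+\tau\sqrt{r/m}\,\|Ad\|+
 \begin{cases}0,&|I|\le L/2,\\ 10a,&|I|>L/2.\end{cases}
\end{equation}
In addition, $\sigma_A(2r-1)>0$.
\end{proposition}

\begin{proposition}\label{prop-desc}
Let $i\in[N]$, and let $t\in\R^N$ and $p=(p_1,\dots,p_N)$ satisfy
\begin{equation}\label{good}
\begin{gathered}
 t_i=1,\qquad \|t\|_1\le T,\qquad |\operatorname{supp}(t)|\le r/20,\\
 \|p_i\|_\infty\le4a/L,\qquad \|p_i\|_1\ge3.9a,\qquad p_{i'}=0\ \text{ for } i'\ne i.
\end{gathered}
\end{equation}
Define the other variables by \eqref{V}. For each tail variable $v$, with value $z_v$, take any probability vector $y_v\in\Null(P_v)$. Let $d$ be the null vector of $A$ with these group sums and with $d_v=z_vy_v$ on the tail groups. Then there is $\ox\in\mathcal X$, depending only on $(t,p)$, such that $\langle\ox,d\rangle>\|d_{\oS^c}\|_1$. If also $Bd=0$, then the Lasso fails on $((A;B),\ox)$.
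\end{proposition}

It remains to arrange $Bd=0$. Against a Gaussian $B$, we fix $(t,p)$ and choose the vectors $y_v$. Against a designed $B$, we fix the vectors $y_v$ and choose $(t,p)$. The details are in Appendix \ref{appC}.

\section{Conclusions}\label{sec5}

On any instance covered by the theory of iSCRA-TL1, the Lasso becomes accurate with high probability after $O(\min\{r,(1-\gamma)^{-2}\}\log n)$ additional Gaussian observations. In the parameter range of Theorem \ref{thm-low}, this order is attained. For the Gaussian designs of Corollary \ref{cor-gauss} with $m$ proportional to $n$, the hypothesis gives no first-order gain over the NSP. A theory of a larger advantage on such designs would need a different condition, for instance one restricted to the true support, since Proposition \ref{prop-key} relies on the freedom to change $S$. The exact order for designed rows remains open, as does the effect of allowing the Lasso to use weights that depend on $A$.

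\appendix

\section{Some lemmas}\label{appA}

The first lemma is the usual $\ell_\infty/\ell_1$ estimate for incoherent matrices \citep[see][]{NNW14}. We use $\Sigma^{-1}$ as an approximate inverse, as in \citet{JM14}.

\begin{lemma}\label{lem-inf}
Let $B\in\R^{q\times n}$ have independent $N(0,\Sigma)$ rows, with $\Sigma_{jj}\le1$, $(\Sigma^{-1})_{jj}\le K^2$ and $q>32\log n$. With probability at least $1-5n^{-2}$,
\[
 \|d\|_\infty\le K\sqrt{32\log n/q}\,\|d\|_1+K\sqrt{2/q}\,\|Bd\|\qquad\text{for all } d\in\R^n.
\]
\end{lemma}
\begin{proof}
Put $W=B\Sigma^{-1}$ and $\eta=\sqrt{32\log n/q}<1$. The standard chi-square bound gives $\mathbb P(|\chi^2_q/q-1|\ge\eta)\le2e^{-q\eta^2/8}=2n^{-4}$. For $X=W_{1j}/K$ and $Y=B_{1k}$, write $XY=(\frac{X+Y}2)^2-(\frac{X-Y}2)^2$. The two Gaussian variables on the right have variances with sum at most one. Since $\mathbb E\,W^\top B/q=E$, each entry of $W^\top B/q-E$ exceeds $K\eta$ in modulus with probability at most $4n^{-4}$. Likewise, $\|W_j\|^2>2K^2q$ with probability at most $2n^{-4}$. Outside the union of these events, $|d_j|\le K\eta\|d\|_1+|W_j^\top Bd|/q$ gives the claim.
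\end{proof}

\begin{lemma}[\citealp{Wen62}]\label{lem-wendel}
Let $X_1,\dots,X_h\in\R^k$ be independent and identically distributed. Suppose their law is symmetric about the origin and gives no mass to any hyperplane through the origin. Then the origin lies outside their convex hull with probability $2^{1-h}\sum_{j<k}\binom{h-1}{j}$.
\end{lemma}

By Hoeffding's inequality, this probability is at most $e^{-(h-1)/8}$ when $k\le(h-1)/4$. We also use the standard bound
\begin{equation}\label{sphere}
 \mathbb P(|\langle u,u'\rangle|\ge\eta)\le2e^{-k\eta^2/2}
\end{equation}
for independent uniform unit vectors $u,u'\in\R^k$.

\begin{lemma}\label{lem-Phi}
For $t\in\R$, $p\in\R^L$ and $J\subset[L]$, the following hold.
\begin{itemize}
\item[(i)] $\Phi(t,p)\ge(1-a|J|/L)|t|+\frac{21}{20}\|p_J\|_1$.
\item[(ii)] If $|J|\le L/2$, then $\Phi(t,p)\ge|t|+\frac{21}{20}\|p_J\|_1$. In particular, $\Phi(t,p)\ge|t|$.
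\item[(iii)] $\Phi(t,0)=|t|$, and $\Phi(1,p)\le1+3.2a$ if $\|p\|_\infty\le4a/L$.
\end{itemize}
\end{lemma}
\begin{proof}
In the double sum of \eqref{Phi}, bound the maximum below by $|p_j|$ when $j\in J$, and by $|p_k|$ when $j\notin J$ and $k\in J$. The last term of \eqref{Phi} is then at least $\frac45(2-|J|/L)\|p_J\|_1$.

For (i), bound the $j$th maximum in the middle sum by $|p_j|/4$ if $j\in J$ and by $a|t|/L$ otherwise, and use $\frac14+\frac45=\frac{21}{20}$. For (ii), bound all these maxima by $a|t|/L$ and use $\frac45\cdot\frac32\ge\frac{21}{20}$. In (iii), the middle sum equals $a|t|$ and the last term is at most $\frac45L\|p\|_\infty$.
\end{proof}

\section{Proofs for Section \ref{sec3}}\label{appB}

\subsection{Proof of Theorem \ref{thm-up}}

Suppose that $\|d\|_\infty\le\nu\|d\|_1+\omega\|Bd\|$ for all $d$. Substituting this in \eqref{key} gives
\begin{equation}\label{combine}
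 (1-2\nu)\|d_S\|_1\le(\gamma+2\nu)\|d_{S^c}\|_1+\tau\sqrt{r/m}\,\|Ad\|+2\omega\|Bd\|.
\end{equation}
The last two terms sum to at most $\sqrt{\tau^2r/m+4\omega^2}\,\|\wA d\|$. For $\nu=\varepsilon/8$, we have $1-2\nu\ge3/4$ and $\frac{\gamma+2\nu}{1-2\nu}\le1-\varepsilon/2$. Part (i) now follows from Lemma \ref{lem-inf} with $\Sigma=E$ and $\omega=\sqrt{2/q}$.

For (ii), take $G$ attaining $R(n,\varepsilon/8)$ and factor it as $G=W^\top B$, where $B$ has $\operatorname{rank}G$ rows. Then $|d_j|\le\frac\varepsilon8\|d\|_1+\|W_j\|\,\|Bd\|$, so \eqref{combine} applies. By \eqref{sphere} and a union bound, a Gram matrix of random unit vectors shows that $R(n,\nu)\le\lceil8\nu^{-2}\log n\rceil$.

For (iii), let $d=x-\ox$ and $y=\|\wA d\|/\sqrt{m+q}$. Comparing the objective values at $x$ and $\ox$ gives
\[
 \tfrac12y^2\le\tfrac{\varepsilon}{8}\widetilde\lambda\|d\|_1+\widetilde\lambda\big(\|d_{\oS}\|_1-\|d_{\oS^c}\|_1\big).
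\]
The robust NSP can be rewritten as
\[
 (1+\widetilde\gamma)\big(\|d_{\oS}\|_1-\|d_{\oS^c}\|_1\big)\le-(1-\widetilde\gamma)\|d\|_1+2\widetilde\tau\sqrt r\,y,
\]
so $\|d_{\oS}\|_1-\|d_{\oS^c}\|_1\le-\frac\varepsilon4\|d\|_1+2\widetilde\tau\sqrt r\,y$. Therefore
\[
 \tfrac\varepsilon8\widetilde\lambda\|d\|_1\le2\widetilde\lambda\widetilde\tau\sqrt r\,y-\tfrac12y^2\le2r\widetilde\lambda^2\widetilde\tau^2,
\]
which proves (iii). \qed

\subsection{Proof of Corollary \ref{cor-gauss}}

Since $\Sigma_{jj}(\Sigma^{-1})_{jj}\ge1$, we have $K\ge1$, and so $m>32\log n$. Work on the event of Lemma \ref{lem-inf} for $B=A$. Part (i) is \eqref{combine} with $B=A$.

For (ii), let $d\in\Null(A)$ have $\|d\|_1=1$, and relabel so that $|d_1|\ge\dots\ge|d_n|$. Then $\|d\|_\infty\le\nu$, and \eqref{key} gives $\sum_{j\le r}|d_j|\le\frac12+\nu\le\frac34$. The remaining entries have mass at least $\frac14$, so $|d_r|\ge\frac1{4n}$. Hence $\sum_{j\le r-k}|d_j|\le\frac12+\nu-\frac k{4n}<\frac12$. \qed

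\subsection{Proof of Corollary \ref{cor-rows}}

We adapt the packing argument of \citet{FPRU10}. There are at least $(n/4s)^{s/2}$ subsets of $[n]$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements \citep[Lemma 10.12]{FR13}. Let $U\ne U'$ be two of them, and suppose that $d=\mathbf 1_U-\mathbf 1_{U'}+z\in\Null(A)$. Their symmetric difference has more than $s$ and at most $r$ elements. Applying \eqref{key} to a set $S$ containing it gives
\[
 s-\|z\|_1<\|d_S\|_1-\|d_{S^c}\|_1\le2\|d\|_\infty\le2+2\|z\|_1.
\]
Thus $\|z\|_1>(s-2)/3\ge s/6$.

Give $\R^n/\Null(A)$ the quotient $\ell_1$-norm. The balls of radius $s/12$ around the classes of the vectors $\mathbf 1_U$ are disjoint, and they lie in the ball of radius $13s/12$ around the origin. The dimension is at most $m$, so comparing volumes gives $(n/4s)^{s/2}\le13^m$. \qed

\section{Proofs for the main results of Section \ref{sec4}}\label{appC}

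\subsection{Choice of the tail matrices}

Let $q_0:=\lfloor T^2\log n/400\rfloor$ and $\xi_0:=\frac12\sqrt{\log n}$. Note that $1\le q_0\le r\log n$. Write $B_v$ for the columns of $B$ in the group of $v$.

\begin{lemma}\label{lem-P}
For large $n$, there are matrices $P_v$, one for each tail variable, with unit columns and $k_0:=\lceil8H^2\log n\rceil$ rows, that satisfy (P1), (P2) and the following property.
\begin{itemize}
\item[(P3)] Fix a unit vector $w\in\R^{q_0}$, and let $B\in\R^{q_0\times n}$ be standard Gaussian. With probability at least $1-1/n$, for every tail variable $v$ and every $\xi\in[-\xi_0,\xi_0]$ there is a probability vector $y\in\Null(P_v)$ with $B_vy=\xi w$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw all columns of the matrices $P_v$ independently and uniformly from the unit sphere, independently of $B$. By \eqref{sphere}, with probability at least $1-n^{-2}$ any two distinct columns have inner product at most $1/H$ in modulus. Taking the inner product of $P_vy=0$ with each column then gives (P1).

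By rotation invariance it suffices to treat one vector $w$. Let $\mathcal E$ be the event described in (P3). Fix a tail group, and decompose each of its columns of $B$ as $\zeta_jw+B_j^\perp$ with $B_j^\perp\perp w$. For large $n$, we have $\mathbb P(\zeta_j\ge\xi_0)\ge n^{-1/6}$. The group has at least $n^{3/4}$ coordinates. By Chernoff's bound, at least $\sqrt n$ of them satisfy $\zeta_j\ge\xi_0$, except with probability $e^{-\sqrt n/4}$.

Condition on the numbers $\zeta_j$. For the selected coordinates, the vectors $((P_v)_j,B_j^\perp)\in\R^{k_0}\times w^\perp$ satisfy the assumptions of Lemma \ref{lem-wendel}, in dimension $k_0+q_0-1\le n^{1/4}$. Except with probability $e^{-(\sqrt n-1)/8}$, their convex hull contains the origin. This gives a probability vector $y^+\in\Null(P_v)$ with $B_vy^+=\xi^+w$ and $\xi^+\ge\xi_0$. In the same way we obtain $y^-$ with $\xi^-\le-\xi_0$. Convex combinations of $y^+$ and $y^-$ reach every $\xi\in[-\xi_0,\xi_0]$.

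A union bound over the groups gives $\mathbb P(\mathcal E^c)\le n^{-2}$ for large $n$. By Markov's inequality, with probability at least $1-1/n$ the matrices $P_v$ are such that the conditional probability of $\mathcal E^c$ is at most $1/n$. Hence some choice satisfies both (P1) and (P3). Property (P2) follows from (P3).
\end{proof}

\subsection{Proof of Proposition \ref{prop-cert}}

First let $d\in\Null(A)$, and let $Z$ be its $\ell_1$ mass on the tail groups. By \eqref{V} and \eqref{null},
\begin{equation}\label{Z}
 Z\ge\sum_{i,k}|z_{ik}|=(1+2\delta)\sum_i\Phi(t_i,p_i).
\end{equation}
By (P1), each tail coordinate has modulus at most $Z/H$. If $Z=0$, then \eqref{Z} forces $t=0$ and $p=0$, so $d=0$. A nonzero null vector therefore has at least $H\ge2r$ nonzero entries, which proves $\sigma_A(2r-1)>0$.

The difference $\|d_{S^c}\|_1-\|d_{S^c}\|_\infty$ is the mass of $d$ outside a set of $r+1$ coordinates, so it is at least $(1-\frac{r+1}H)Z$. The tail coordinates in $I$ contribute at most $rZ/H$ to the left side of \eqref{cert}. By \eqref{params}, $\gamma\ge1-\delta$ and $(2r+1)/H\le\delta/2$. Hence
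\begin{equation}\label{tailpart}
 \gamma\big(\|d_{S^c}\|_1-\|d_{S^c}\|_\infty\big)-\sum_{j\in I,\ j\ \mathrm{tail}}f_M(d_j)
 \ge\Big(1-\frac{3\delta}2\Big)Z\ge\sum_i\Phi(t_i,p_i).
\end{equation}
The last step uses \eqref{Z} and $(1-\frac32\delta)(1+2\delta)\ge1$ for $\delta\le1/6$.

Let $J_i$ be the set of $j\in[L]$ such that $I$ meets the group of $p_{ij}$ or that of $s_{ij}$. Then $\sum_i|J_i|\le|I|$. Since $f_M(u)\le\min\{|u|,2\}$, the core coordinates of block $i$ that lie in $I$ contribute at most
\[
 C_i:=\min\{|t_i|,4\}+\tfrac{21}{20}\|(p_i)_{J_i}\|_1.
\]
If $|I|\le L/2$, then $C_i\le\Phi(t_i,p_i)$ by Lemma \ref{lem-Phi}(ii). In general, put $\eta_i=a|J_i|/L\in[0,1]$. Then $\min\{|t_i|,4\}\le(1-\eta_i)|t_i|+4\eta_i$, and Lemma \ref{lem-Phi}(i) gives $C_i\le\Phi(t_i,p_i)+4\eta_i$. Also $4\sum_i\eta_i\le4ar/L\le10a$. Together with \eqref{tailpart}, this proves \eqref{cert} on $\Null(A)$.

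Finally, the function $d\mapsto\sum_{j\in I}f_M(d_j)-\gamma(\|d_{S^c}\|_1-\|d_{S^c}\|_\infty)$ is $2\sqrt n$-Lipschitz in the Euclidean norm, for all $I$, $S$ and $M$. The distance from $d$ to $\Null(A)$ is at most $\|Ad\|/\sigma^+$, where $\sigma^+$ is the least nonzero singular value of $A$. So \eqref{cert} holds on $\R^n$ with $\tau=2\sqrt{nm/r}/\sigma^+$. \qed

\subsection{Proof of Proposition \ref{prop-desc}}

The groups of the nonzero entries of $t$ and those of $p_{i1},\dots,p_{iL}$ contain at most $r/10+2L\le r$ coordinates. Complete them to a set $\oS$ of size $r$ with coordinates from other $t$-groups, which is possible because $N\ge r$. On $\oS$, let $\ox_j$ be the sign of $d_j$, with $\ox_j=1$ when $d_j=0$. Then $\ox\in\mathcal X$, and it depends only on $(t,p)$.

We have $\langle\ox,d\rangle=\|t\|_1+\|p_i\|_1$. Since the $y_v$ are probability vectors, equality holds in \eqref{Z}. Lemma \ref{lem-Phi}(iii) therefore gives
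\[
 \|d_{\oS^c}\|_1\le\tfrac1{20}\|p_i\|_1+(1+2\delta)(\|t\|_1+3.2a).
\]
Using $2\delta T=0.4a$ and $\delta\le a/50<0.01$, we obtain
\[
 \langle\ox,d\rangle-\|d_{\oS^c}\|_1\ge\tfrac{19}{20}\cdot3.9a-3.2a-2\delta T-6.4\delta a=(0.105-6.4\delta)a>0.
\]

Now suppose that $Bd=0$, and let $x$ satisfy $x_j\ox_j>0$ for all $j\in\oS$. For small $\eta>0$, the vector $x-\eta d$ has the same image as $x$ under $(A;B)$, and
\[
 \|x-\eta d\|_1\le\|x\|_1-\eta\langle\ox,d\rangle+\eta\|d_{\oS^c}\|_1<\|x\|_1.
\]
Thus $x$ is not a Lasso solution for any response or any positive parameter. \qed

\subsection{Proof of Theorem \ref{thm-low}}

We use $A$ and $\mathcal X$ from Section \ref{sec4.1}, and $\tau$ from Proposition \ref{prop-cert}.

\paragraph{Part (i).} Condition (C1) is part of Proposition \ref{prop-cert}. Since the columns have norm $\sqrt m$, we have $\|A_{\oS^c}^\top(E-\Pi)e\|_\infty\le\sqrt m\|e\|\le\varepsilon m\lambda/2$, which is (C2).

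Now let $\lambda\to0$ with $A$ fixed. All limits below are uniform over $\ox\in\mathcal X$, the permitted $e$, and $x\in\mathcal F$. We have $M\to1$ and
\[
 \|A(x-\ox)\|\le2\|e\|+\sqrt{2m\lambda r}\to0.
\]
Let $x'$ retain the $r-1$ largest entries of $x$. Then $x'-\ox$ is $(2r-1)$-sparse and has norm at least one. As in \citet[Section 2]{BYP24}, this gives
\[
 \sqrt m\,\sigma_A(2r-1)\le\|A(x'-\ox)\|\le\|A(x-\ox)\|+\sqrt n\,\|A\|\,|x|^\downarrow_r.
\]
So $\beta_{r-1}$ stays bounded away from zero, and (C3) holds for small $\lambda$.

For (C4), write $x=\ox+d+o(1)$ with $d\in\Null(A)$, and let $i$ be the block in the definition of $\mathcal X$. Pair the two coordinates of $p_{ij}$ with the two coordinates of $s_{ij}$. On each of these $2L$ disjoint pairs, $\ox+d$ takes the values $\pm1+u$ and $u/20$, where $u=p_{ij}/2$. One of them has modulus at least $1/21$. For small $\lambda$ it follows that $|x|^\downarrow_{2L}\ge1/25$ on $\mathcal F$. Since $\mathcal F$ contains the Lasso solutions,
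\[
 \beta_k\ge1/25\qquad\text{for } 0\le k\le2L-1.
\]

Take $\lambda$ small enough that also $M\le2$, and consider any $I,S,d$ as in Definition \ref{def-srnsp} with $\alpha=\varrho\beta$. If $|I|\le L/2$, then \eqref{cert} implies \eqref{srnsp} directly. If $|I|>L/2$, then $r-|I|<r-L/2\le2L$. Hence
\[
 \gamma\|d_{S^c}\|_\infty\ge\frac56\cdot\frac{\varrho}{25}=10a,
\]
and \eqref{cert} again implies \eqref{srnsp}. This proves (C4).

\paragraph{Part (ii).} A null vector of $B$ remains one when rows are deleted, so it suffices to find the vector $d$ of Proposition \ref{prop-desc} for $q=q_0$. Let $h=\lfloor r/20\rfloor$, and set
\[
 t_1=1,\qquad t_2=\dots=t_h=\frac{T-1}{h-1},\qquad p_1=\frac{4a}{L}\mathbf 1,
\]
with all other $t_i$ and $p_i$ equal to zero. Then \eqref{good} holds, and it determines a vector $\ox\in\mathcal X$ that does not depend on $B$. By Lemma \ref{lem-Phi}(ii), $Z:=\sum_v|z_v|\ge\|t\|_1=T$, where the sum runs over the tail variables.

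Let $d^0\in\R^n$ be the core part of the corresponding null vector, extended by zero. Since $h-1\ge r/40$ and $T^2\le r$, we have $\|t\|^2\le41$, and so
\[
 \|d^0\|^2=\tfrac12\big(\|t\|^2+\tfrac{401}{400}\|p_1\|^2\big)\le21.
\]
The bound $\mathbb P(\chi^2_q\ge u)\le2^{q/2}e^{-u/4}$ and $T\ge10$ give
\[
 \mathbb P\big(\|Bd^0\|>\xi_0T\big)\le\mathbb P\Big(\chi^2_{q_0}>\frac{T^2\log n}{84}\Big)\le n^{-0.002\,T^2}\le n^{-1/5}.
\]

The vector $w=Bd^0/\|Bd^0\|$ is independent of the tail columns of $B$, so (P3) applies conditionally on it. With probability at least $1-2n^{-1/5}$, the event in (P3) holds and $\|Bd^0\|/Z\le\xi_0$. We can then choose probability vectors $y_v\in\Null(P_v)$ with
\[
 B_vy_v=-\operatorname{sign}(z_v)\,\frac{Bd^0}{Z}.
\]
The resulting vector $d$ satisfies $Bd=Bd^0-\sum_v|z_v|\,Bd^0/Z=0$. Proposition \ref{prop-desc} completes the proof of (ii).

\paragraph{Part (iii).} Fix probability vectors $y_v\in\Null(P_v)$, using (P2). For arbitrary $(t,p)$, the recipe of Proposition \ref{prop-desc} then defines a null vector $d(t,p)$ of $A$ that is linear in $(t,p)$. Write $Bd(t,0)=\sum_{i=1}^Nt_ic_i$ with $c_i\in\R^q$.

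We claim that some $c_i$ belongs to $\frac T2\operatorname{conv}\{\pm c_j:j\ne i\}$. Otherwise, separation provides vectors $w_i$ with $\langle w_i,c_i\rangle=1$ and $|\langle w_i,c_j\rangle|\le2/T$ for $j\ne i$. The matrix $(\langle w_i,c_j\rangle)_{i,j}$ has rank at most $q$, which contradicts $q<R(N,2/T)$.

Fix such an $i$. Among the representations of $-c_i$ by the other vectors $c_j$, take one of least $\ell_1$-norm that is a basic solution of this linear program. It has norm at most $T/2$ and at most $q$ nonzero coefficients. Adding the coefficient $t_i=1$ gives a vector $t$ with
\[
 Bd(t,0)=0,\qquad \|t\|_1\le1+T/2\le T,\qquad |\operatorname{supp}(t)|\le q+1\le r/20.
\]

Next consider the vectors $p$ that are supported on block $i$ and satisfy $Bd(0,p)=0$ and $\|p_i\|_\infty\le4a/L$. They form a nonempty polytope, cut out of an $L$-dimensional cube by at most $q$ equations. At a vertex, at least $L-q$ entries have modulus $4a/L$. Since $q/L\le1/40$, such a vertex has $\|p_i\|_1\ge3.9a$.

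The pair $(t,p)$ satisfies \eqref{good} and $Bd(t,p)=0$. Proposition \ref{prop-desc} now proves (iii). \qed

\begin{thebibliography}{99}

\bibitem[Aigner-Horev et~al.(2025)]{AHT25}
E.~Aigner-Horev, D.~Hefetz and M.~Trushkin. Smoothed analysis in compressed sensing. arXiv:2505.05188, 2025.

\bibitem[Alon(2009)]{Alo09}
N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem[Bi et~al.(2024)]{BYP24}
S.~Bi, Y.~Yang and S.~Pan. Sparse linear regression: sequential convex relaxation, robust restricted null space property, and variable selection. arXiv:2411.01237, 2024.

\bibitem[Bickel et~al.(2009)]{BRT09}
P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732, 2009.

\bibitem[Bondell and Reich(2008)]{BR08}
H.~D. Bondell and B.~J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. \emph{Biometrics}, 64:115--123, 2008.

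\bibitem[Cahill et~al.(2016)]{CCW16}
J.~Cahill, X.~Chen and R.~Wang. The gap between the null space property and the restricted isometry property. \emph{Linear Algebra and its Applications}, 501:363--375, 2016.

\bibitem[Fan et~al.(2014)]{FXZ14}
J.~Fan, L.~Xue and H.~Zou. Strong oracle optimality of folded concave penalized estimation. \emph{Annals of Statistics}, 42:819--849, 2014.

\bibitem[Foucart et~al.(2010)]{FPRU10}
S.~Foucart, A.~Pajor, H.~Rauhut and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{Journal of Complexity}, 26:629--640, 2010.

\bibitem[Foucart and Rauhut(2013)]{FR13}
S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[Javanmard and Montanari(2014)]{JM14}
A.~Javanmard and A.~Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research}, 15:2869--2909, 2014.

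\bibitem[Khajehnejad et~al.(2010)]{KXAH10}
M.~A. Khajehnejad, W.~Xu, S.~Avestimehr and B.~Hassibi. Improved sparse recovery thresholds with two-step reweighted $\ell_1$ minimization. arXiv:1004.0402, 2010.

\bibitem[Nelson et~al.(2014)]{NNW14}
J.~Nelson, H.~L. Nguyen and D.~P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. \emph{Linear Algebra and its Applications}, 441:152--167, 2014.

\bibitem[Tibshirani(1996)]{Tib96}
R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B}, 58:267--288, 1996.

\bibitem[Wang and Yin(2010)]{WY10}
Y.~Wang and W.~Yin. Sparse signal reconstruction via iterative support detection. \emph{SIAM Journal on Imaging Sciences}, 3:462--491, 2010.

\bibitem[Wendel(1962)]{Wen62}
J.~G. Wendel. A problem in geometric probability. \emph{Mathematica Scandinavica}, 11:109--111, 1962.

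\bibitem[Zhang(2010)]{Zha10}
T.~Zhang. Analysis of multi-stage convex relaxation for sparse regularization. \emph{Journal of Machine Learning Research}, 11:1081--1107, 2010.

\end{thebibliography}

\end{document}
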